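# Provable Acceleration of Majorization Minimization and Application to β-NMF and EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extrapolation speeds up the multiplicative updates (MU) for nonnegative matrix factorization (NMF), and the EM algorithm, in practice. We prove that it can also improve their worst-case complexity on these nonconvex problems. We give a deterministic extrapolated method that reaches relative $\ell_1$ stationarity residual $\epsilon$ for β-NMF at the cost of $O(\epsilon^{-5/3})$ iterations of MU. The constant does not depend on the dimensions, the rank, the data or the positive initial point. The same exponent holds for discrete latent variable models, using only E-steps. In contrast, we show that MU and EM can require $\Omega(\epsilon^{-2}/\log^4(1/\epsilon))$ iterations. The exponent $5/3$ is optimal for deterministic first-order methods on the function class that we analyze.

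## 1 Introduction

We ask how many gradient evaluations are needed to find a nearly stationary point of
$$\min_{\theta\in\mathbb R^N}F(\theta),\tag{1.1}$$
where $F$ is nonconvex and bounded below, and has separable local majorizers of bounded total curvature (Definition 2.1). We seek bounds that are independent of $N$.

### 1.1 Application to β-NMF and EM

**β-NMF.** Let $X\in\mathbb R_+^{m\times n}$ and $\beta\in[0,2]$, with $X>0$ if $\beta=0$. The variable $x=(W,H)$ consists of positive matrices $W\in\mathbb R^{m\times r}$ and $H\in\mathbb R^{r\times n}$. With $Y=WH$, the objective is
$$f(x)=\sum_{i,j}d_\beta(X_{ij},Y_{ij}),\qquad d_\beta(a,b)=\int_a^b t^{\beta-2}(t-a)\,dt .$$
For the entry $W_{ik}$, define
$$P_{ik}=W_{ik}\sum_jY_{ij}^{\beta-1}H_{kj},\qquad Q_{ik}=W_{ik}\sum_jX_{ij}Y_{ij}^{\beta-2}H_{kj},$$
and define $P,Q$ symmetrically for the entries of $H$. Then $x\circ\nabla f(x)=P-Q$. For $\beta\in[1,2]$, MU [10, 15] multiplies $W$ by $Q/P$ entrywise, and then does the same for $H$. Set
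$$R(x)=\|P-Q\|_1,\qquad M=\sum_{i,j}X_{ij}^\beta+f(x^0),$$
where $x^0$ is the initial point. We call $x$ **$\epsilon$-stationary** if $R(x)\le\epsilon M$ and $f(x)\le f(x^0)$. This notion is invariant under the scalings of the problem. The second requirement prevents a method from jumping to a trivial stationary point with a worse fit.

**EM.** Let $\pi$ be a collection of positive probability vectors $\pi_B$, one for each block $B$ of indices. Consider
$$f(\pi)=-\sum_i b_i\log p_i(\pi),\tag{1.2}$$
where $b$ is a probability vector and each $p_i\neq0$ is a polynomial with nonnegative coefficients and degree at most $\nu\ge1$. Examples are latent class models, discrete hidden Markov models, and Bayesian networks with missing data. The expected counts are
$$N_j=\sum_ib_i\,\pi_j\,\partial_j\log p_i(\pi),\qquad N_B=\sum_{j\in B}N_j ,$$
and $\sum_BN_B\le\nu$. We discard blocks with $N_B=0$, since $f$ does not depend on them. EM [8] sets $\pi_j^+=N_j/N_B$ for $j\in B$. Its residual is
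$$R_{\rm EM}(\pi)=\sum_BN_B\|\pi_B^+-\pi_B\|_1 .$$

### 1.2 Previous works

Extrapolation is an established heuristic for NMF [4] and for EM [20]. Hien, Leplat and Gillis [11] introduced an extrapolated MU, called MUe, and proved that its limit points are KKT points. They observed a clear speedup and left its iteration complexity open. Their analysis needs a positive floor on the entries of $W$ and $H$, and its constants blow up as the floor tends to zero.

The known nonconvex rates correspond to $\epsilon^{-2}$ iterations. Kunstner, Kumar and Schmidt [13] proved such a rate for EM. Lyu and Li [17] proved one for block majorization minimization with smooth majorizers. Smoothness relative to a Bregman kernel is not enough for acceleration, even for convex functions [9] and even when the kernel is the entropy [1].

The closest work is that of Carmon, Duchi, Hinder and Sidford [5]. They make the Euclidean norm of the gradient at most $\epsilon$ in $O(\epsilon^{-5/3}\log(1/\epsilon))$ evaluations, when the first and third derivatives are Lipschitz. Converting this to the $\ell_1$ residual costs a factor $N^{5/6}$, so it improves on $\epsilon^{-2}$ only when $\epsilon<N^{-5/2}$. Rescaling the variables by the curvature of the majorizer removes this factor, but the higher derivatives are then no longer uniformly bounded. We know of no earlier dimension-free bound with exponent below 2 for either problem of Section 1.1.

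### 1.3 Contribution and outline of the paper

We introduce a method for (1.1), called box extrapolation with tilting (BET), and prove the following.

- BET finds an $\epsilon$-stationary point of β-NMF in $O(\epsilon^{-5/3})$ evaluations, with an absolute constant and no floor on the entries (Theorem 4.1). It attains the same exponent for (1.2) (Theorem 4.3).
- MU and EM need $\Omega(\epsilon^{-2}/\log^4(1/\epsilon))$ iterations in the worst case (Theorem 5.1). Thus BET improves on the algorithms themselves, and not only on their known analyses.
- No deterministic first-order method has a better exponent under our assumptions (Theorem 5.3).

Section 2 collects preliminaries. Section 3 describes and analyzes BET, and Section 4 applies it. Section 5 gives the lower bounds. The main theorem is proved in Section 3, and the remaining proofs are in Appendix A.

**Notation.** We write $\|h\|_d^2=\sum_jd_jh_j^2$ and $\mathcal B(u,\delta)=\{\theta:\|\theta-u\|_\infty\le\delta\}$. Products $\circ$, quotients of vectors, and the norms $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise. The letters $c,C$ denote positive absolute constants. An *evaluation* returns $F$ and $\nabla F$ at one point.

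## 2 Preliminaries

### 2.1 Jensen majorizers and the rates of MU and EM

Let $\beta\in[1,2]$. When an entry of the updated block is multiplied by $t$, the Jensen majorizer of [10] has derivative $t^{\beta-2}(Pt-Q)$. Integrating from $1$ to $Q/P$ shows that one block update $x\mapsto x^+$ satisfies
$$f(x)-f(x^+)\ \ge\ \sum_{j\in\text{block}}\frac{(P_j-Q_j)^2}{2\max(P_j,Q_j)} .\tag{2.1}$$
By (A.2) below, $P+Q$ sums to at most $8M$ over a block. Hence, within $O(\epsilon^{-2})$ iterations, there is one in which each block has residual at most $\epsilon M$ just before its update.

For EM, the Jensen majorizer and Pinsker's inequality give
$$f(\pi)-f(\pi^+)\ \ge\ \sum_BN_B\,\mathrm{KL}(\pi_B^+\|\pi_B)\ \ge\ \frac{R_{\rm EM}(\pi)^2}{2\nu},\tag{2.2}$$
which again yields the exponent 2.

### 2.2 Regular functions and the curvature test

**Definition 2.1.** Let $\theta^0$ be an initial point. A $C^4$ function $F$ is **$L$-regular** if the following holds for every $u$ with $F(u)\le F(\theta^0)$. An evaluation at $u$ also provides a vector $d=d(u)>0$ with $\sum_jd_j\le L$ such that, for all $\theta\in\mathcal B(u,1)$ and all $h$,

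- (C1) $\nabla^2F(\theta)\preceq\operatorname{Diag}(d)$;
- (C2) $|D^4F(\theta)[h,h,h,h]|\le L\|h\|_\infty^4$.

Dividing $F$ and $d$ by $L$ reduces to $L=1$. We use this normalization in the algorithms and in Lemmas 2.2 and 3.2.

Given $T\ge8$, an ordered pair $(y,w)$ **passes the test** if
$$F(w)\ \ge\ F(y)+\langle\nabla F(y),w-y\rangle-T^{-2}\|w-y\|_\infty^2.\tag{2.3}$$
A failed test produces a descent step, as in [5].

**Lemma 2.2.** *Suppose that $(y,w)$ fails the test and $\|w-y\|_\infty\le1/T$. Let*
$$y^\pm=y\pm\frac2T\,\frac{w-y}{\|w-y\|_\infty}.$$
*If (C2) holds on the segment $[y^-,y^+]$, then $\min\{F(y^-),F(y^+)\}\le F(w)-2T^{-4}$.*

## 3 Box Extrapolation with Tilting (BET)

### 3.1 Description of BET

BET runs in epochs, and each epoch consists of stages. A stage applies an accelerated projected gradient method [19] on a box to a *tilted* function $F-\langle v,\cdot\rangle$. The average gradient of one stage is the tilt of the next.

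> **Algorithm 1:** Stage$(u,v,\delta,T')$
>
> Set $G=F-\langle v,\cdot\rangle$ and $w_0=z_0=u$. For $t=0,\dots,T'-1$:
>
> 1. Set $\tau_t=2/(t+2)$ and $y_t=(1-\tau_t)w_t+\tau_tz_t$.
> 2. Test $(y_t,w_t)$ and $(y_t,u)$.
> 3. Let $z_{t+1}$ be $z_t-\frac{t+1}{2}\,\frac{\nabla F(y_t)-v}{d}$, clipped entrywise to $\mathcal B(u,\delta)$.
> 4. Let $w_{t+1}$ be whichever of $w_t$ and $(1-\tau_t)w_t+\tau_tz_{t+1}$ has the smaller value of $G$.
>
> Return $w_{T'}$ and the gradient of the affine function
> $$\ell(\cdot)=\sum_{t<T'}\frac{2(t+1)}{T'(T'+1)}\big[F(y_t)+\langle\nabla F(y_t),\cdot-y_t\rangle\big].$$

> **Algorithm 2:** BET with accuracy $\epsilon\in(0,1]$
>
> 1. If $\|\nabla F(\theta^0)\|_1\le\epsilon$, return $\theta^0$. Otherwise set $u_0=\theta^0-\epsilon\operatorname{sign}\nabla F(\theta^0)$.
> 2. *Start an epoch.* Set $d=d(u_0)$ and $v_0=0$. Let $T$ be the smallest power of two with
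> $$T\ge8,\qquad T^3\ge35/\epsilon,\qquad T^{-4}\le F(\theta^0)-F(u_0).$$
> 3. For $s=1,\dots,S$, where $S=1+\log_2T$:
>    - Set $\delta_s=8^{1-s}/(5T)$, $T_s=2^{1-s}T$, and $(u_s,v_s)=\text{Stage}(u_{s-1},v_{s-1},\delta_s,T_s)$.
>    - If $s=1$ and $F(u_1)\le F(u_0)-T^{-4}$, replace $u_0$ by $u_1$ and go to step 2.
>    - If $s\ge2$, test $(y_t,u_s)$ for every point $y_t$ of stage $s-1$.
> 4. Return $u_{S-1}$.
>
> As soon as any pair $(y,w)$ fails a test, replace $u_0$ by the better of $y^\pm$ and go to step 2.

An epoch has fewer than $2T$ inner iterations. It uses $O(T)$ evaluations and $O(TN)$ other operations. Memory $O(N)$ suffices if stage $s-1$ is replayed for the tests in step 3.

### 3.2 Complexity of BET

**Theorem 3.1.** *Let $F$ be $L$-regular, let $\Delta=F(\theta^0)-\inf F$, and let $\epsilon\in(0,1]$. Applied to $F/L$, BET returns a point $\theta$ with*
$$F(\theta)\le F(\theta^0)\qquad\text{and}\qquad\|\nabla F(\theta)\|_1\le\epsilon L$$
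*after at most $C\big(\epsilon^{-1/2}+\frac\Delta L\,\epsilon^{-5/3}\big)$ evaluations.*

We first comment on the conditions and on the design.

- Conditions (C1) and (C2) use different norms. Acceleration needs the Euclidean norm $\|\cdot\|_d$, but negative curvature can be exploited only in $\|\cdot\|_\infty$. The ratio of these norms is unbounded.
- Passing the tests therefore does not make $F$ plus a small multiple of $\|\cdot\|_d^2$ behave like a strongly convex function, which is what [5] uses. We obtain a small gradient from tilts and shrinking boxes instead.
- Boxes in logarithmic coordinates were used for the convex problem of matrix scaling in [3, 7]. The geometric schedule is inspired by recursive regularization in convex optimization [2, 14].

The next lemma summarizes one stage.

**Lemma 3.2.** *Suppose that (C1) holds on $\mathcal B(u,\delta)$, that $T'\le T$, and that all tests in Algorithm 1 pass. Then its output $u'=w_{T'}$ satisfies*
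$$F(u')\le\ell(\zeta)+\langle v,u'-\zeta\rangle+4\delta^2/T'^2\qquad\text{for all }\zeta\in\mathcal B(u,\delta).$$

**Proof of Theorem 3.1.** Let $L=1$. If BET does not stop in step 1, then (C1) gives $F(u_0)\le F(\theta^0)-\epsilon^2/2$.

Fix an epoch. All its points, including $y^\pm$, lie within distance $\sum_s\delta_s+2/T<1$ of $u_0$, so (C1) and (C2) apply. Every tested pair is at distance at most $2\delta_1+\delta_2<1/T$. Let $\ell_s$ be the affine function of stage $s$, and put $\eta_s=4\delta_s^2/T_s^2$. Then
$$\eta_s=\eta_{s-1}/16,\qquad T^{-2}\delta_s^2\le\eta_s/4 .$$

*The tilts stay small.* Suppose that round $s$ of step 3 ends without a restart. Lemma 3.2 with $\zeta=u_s$ gives
$$F(u_s)\le\ell_s(u_s)+\eta_s.\tag{3.1}$$
The tests $(y_t,u_{s-1})$ give $\ell_s(u_{s-1})\le F(u_{s-1})+\eta_s/4$. Lemma 3.2 with $\zeta=u_{s-1}-\delta_s\operatorname{sign}(v_s-v_{s-1})$ therefore gives
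$$\delta_s\|v_s-v_{s-1}\|_1\le F(u_{s-1})-F(u_s)+\langle v_{s-1},u_s-u_{s-1}\rangle+\tfrac54\eta_s.\tag{3.2}$$
For $s=1$ we have $v_0=0$, $F(u_0)-F(u_1)<T^{-4}$ and $\frac54\eta_1=\frac15T^{-4}$. Hence $\|v_1\|_1\le6T^{-3}$.

For $s\ge2$, the point $u_s$ is within $\frac{17}8\delta_{s-1}$ of every $y_t$ of stage $s-1$. The tests in step 3, followed by (3.1) for stage $s-1$, give
$$
\begin{aligned}
F(u_s)&\ge\ell_{s-1}(u_s)-\tfrac{289}{256}\eta_{s-1}\\
&\ge F(u_{s-1})+\langle v_{s-1},u_s-u_{s-1}\rangle-\tfrac{545}{256}\eta_{s-1}.
\end{aligned}
$$
Substituting in (3.2), we obtain
$$\|v_s-v_{s-1}\|_1\le\frac{9\,\eta_{s-1}}{4\,\delta_s}=\frac{72}{5}\,2^{2-s}\,T^{-3}.$$
Summing over the stages gives
$$\|v_s\|_1\le\big(6+\tfrac{144}5\big)T^{-3}\le35\,T^{-3}.\tag{3.3}$$

*The objective barely increases.* During stage $s$, the tilted function does not increase along $w_t$. Hence $F(w_t)\le F(u_{s-1})+\delta_s\|v_{s-1}\|_1$. Now $v_0=0$ and $\sum_{s\ge2}\delta_s\le1/(35T)$. By (3.3) for the completed rounds, every point $w$ of the form $w_t$ or $u_s$ produced in the epoch satisfies
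$$F(w)\le F(u_0)+T^{-4}.\tag{3.4}$$

*Each epoch descends or finishes.* The second member of every tested pair satisfies (3.4). By Lemma 2.2, a failed test therefore lowers $F(u_0)$ by at least $T^{-4}$. So does the restart after stage 1.

If there is no restart, the last stage has $T_S=1$, so $v_S=\nabla F(u_{S-1})$. By (3.3), (3.4) and the choice of $T$, the returned point has $\|\nabla F(u_{S-1})\|_1\le\epsilon$ and $F(u_{S-1})\le F(\theta^0)$.

*Counting.* Let $T_*=O(\epsilon^{-1/3})$ be the smallest power of two that meets the first two conditions of step 2. At most $1+\Delta T_*^4$ epochs use $T=T_*$, and they cost $O(T_*+\Delta T_*^5)$ evaluations.

A value $T>T_*$ is used only while $F(\theta^0)-F(u_0)<16T^{-4}$. This happens in at most 16 epochs, and only if $T^4<32/\epsilon^2$. These epochs cost $O(\epsilon^{-1/2})$ evaluations in total. ∎

## 4 Application of BET to β-NMF and EM

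### 4.1 Accelerated multiplicative updates for β-NMF

We apply BET to $F(\theta)=f(e^{\theta/8})$, with $d=(P+Q)/4$ and $L=432M$. Since $\nabla F=(P-Q)/8$, step 3 of Algorithm 1 is a clipped multiplicative update of $W$ and $H$. An evaluation uses the same matrix products as an iteration of MU.

**Theorem 4.1.** *For every $\beta\in[0,2]$, every $X$ and $r$, every positive initial point and every $\epsilon\in(0,1]$, BET finds an $\epsilon$-stationary point of β-NMF in at most*
$$C\Big(\epsilon^{-1/2}+\frac{f(x^0)-\inf f}{M}\,\epsilon^{-5/3}\Big)\ \le\ 2C\epsilon^{-5/3}$$
*evaluations.*

**Remark 4.2 (KKT points).** A small residual $R$ does not control the sign of the gradient at very small entries. To control it, let $a>0$ and apply BET to $f_a=f+a\sum_jd_1(1,x_j)$. Each new term is a weighted divergence with $\beta=1$ whose second argument is a single variable. The proof of Theorem 4.1 thus applies with $M_a=\sum X_{ij}^\beta+aN+f_a(x^0)$ in place of $M$, where $N=(m+n)r$. After $O((M_a/a)^{5/3})$ evaluations we have $\sum_j|x_j(\partial_jf+a)-a|\le a$. This gives the approximate KKT conditions $\nabla f\ge-a$ and $x\circ\nabla f\le2a$.

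### 4.2 Accelerated EM

For (1.2), we set $\pi_j\propto e^{\theta_j/(12\nu)}$ within each block, and take $d_j=2N_B\pi_j/(12\nu)^2$ and $L=12$. An evaluation is one E-step, which returns the likelihood and the expected counts.

**Theorem 4.3.** *Let $\pi^0$ be positive, let $\Delta=f(\pi^0)-\inf f$, and let $\epsilon\in(0,1]$. BET finds $\pi$ with $f(\pi)\le f(\pi^0)$ and $R_{\rm EM}(\pi)\le\epsilon\nu$ in at most $C(\epsilon^{-1/2}+\Delta\epsilon^{-5/3})$ E-steps.*

The corresponding bound for EM, from (2.2), is $1+2\Delta/(\nu\epsilon^2)$. Neither bound depends on the number of parameters, latent states or observations, except through $\Delta$.

## 5 Lower bounds

### 5.1 MU and EM

The aspect model (PLSA) is the case of (1.2) with $p_{ij}=\sum_{k\le r}\pi_k\pi_{i|k}\pi_{j|k}$, $b_{ij}\propto X_{ij}$ and $\nu=3$.

**Theorem 5.1.** *Let $\beta\in[1,2]$ and $0<\epsilon<c$. There are $m,n,r=O(\log(1/\epsilon))$, a matrix $X$ that has an exact NMF of inner dimension $r$, and a positive initial point such that the first*
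$$c\,\epsilon^{-2}/\log^4(1/\epsilon)$$
*iterates of MU all have $R>\epsilon M$. The same holds for EM on the aspect model, with $R_{\rm EM}>3\epsilon$.*

The proof builds an exponentially long valley by repeated doubling of an angle, in the spirit of Nesterov's Chebyshev–Rosenbrock function [12]. Encoding polynomial equations in a factorization is also the theme of [18]. Here we need an encoding with uniform bounds. The initial point has some very small entries.

**Remark 5.2 (MUe).** The parameter rule proposed in [11] to ensure convergence bounds the length of the $t$-th extrapolation by a fixed sequence. Fix this sequence and the floor on the entries, and start MUe with $x^{-1}=x^0$. Replace $(X,x^0)$ by $(\sigma^2X,\sigma x^0)$. As $\sigma\to\infty$, any finite number of MUe iterates, divided by $\sigma$, converge to the MU iterates. Since $R/M$ is scale invariant, Theorem 5.1 also holds for this version of MUe. The argument does not cover MUe without that safeguard.

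### 5.2 Optimality of BET

**Theorem 5.3.** *Let $\Delta\in(0,1]$ and $0<\epsilon\le c\Delta^{3/4}$. For every deterministic method that accesses $F$ only through evaluations, there is a 1-regular $F$ with $F(0)-\inf F\le\Delta$ such that its first $c\Delta\epsilon^{-5/3}$ queries all have $\|\nabla F\|_1>\epsilon$.*

The proof uses the chain technique of [6], with quadratic chains inserted as in [16]. We recall that a Euclidean bound of this order was announced in [21], and we claim no novelty for that part. We give a full proof, including the transfer to the $\ell_1$ norm.

## 6 Conclusion and further work

Extrapolation lowers the dimension-free worst-case exponent from 2 to $5/3$, both for β-NMF and for discrete latent variable models. Our constants are large and we report no experiments, so the practical value of BET is untested. Theorem 5.3 concerns all regular functions, and a smaller exponent may be possible for NMF itself. It also remains to treat the minimum-volume penalty of [11], and models with unbounded sufficient statistics such as Gaussian mixtures.

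## Appendix A. Technical proofs

### A.1 Proof of Lemma 2.2

Let $\sigma=\|w-y\|_\infty>0$, $\alpha=2/T$ and $\phi(t)=F(y+t(w-y)/\sigma)$. In terms of divided differences, the failed test says that $\phi[0,0,\sigma]<-T^{-2}$. Apply the identity $g[-\alpha,\alpha]-g[0,0]=\alpha^2g[-\alpha,0,0,\alpha]$ to $g(t)=\phi[t,\sigma]$. Since $|\phi^{(4)}|\le1$, this gives
$$\phi[-\alpha,\alpha,\sigma]\le-T^{-2}+\alpha^2/24=-\tfrac56T^{-2}.$$
The value at $\sigma$ of the chord of $\phi$ between $-\alpha$ and $\alpha$ is
$$\phi(\sigma)+(\alpha^2-\sigma^2)\,\phi[-\alpha,\alpha,\sigma]\le F(w)-\tfrac52T^{-4}.$$
This value is a convex combination of $F(y^-)$ and $F(y^+)$. ∎

### A.2 Proof of Lemma 3.2

Let $g_t$ be the linearization of $G$ at $y_t$, and let $A_t=t(t+1)/2$. Then
$$A_{t+1}(1-\tau_t)=A_t,\qquad A_{t+1}\tau_t=t+1,\qquad A_{t+1}\tau_t^2\le2 .$$
All iterates lie in the box. By step 4 and (C1),
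$$A_{t+1}G(w_{t+1})\le A_tg_t(w_t)+(t+1)g_t(z_{t+1})+\|z_{t+1}-z_t\|_d^2 .$$
The point $z_{t+1}$ minimizes $(t+1)g_t(z)+\|z-z_t\|_d^2$ over the box. Hence the last two terms sum to at most
$$(t+1)g_t(\zeta)+\|\zeta-z_t\|_d^2-\|\zeta-z_{t+1}\|_d^2 .$$
Tilting does not affect (2.3), and $\|w_t-y_t\|_\infty\le2\tau_t\delta$. So the test $(y_t,w_t)$ gives $A_tg_t(w_t)\le A_tG(w_t)+8\delta^2T^{-2}$. Summing over $t$ and using $\|\zeta-u\|_d^2\le\delta^2$, we get
$$A_{T'}G(u')\le\sum_{t<T'}(t+1)g_t(\zeta)+\delta^2\big(1+8T'/T^2\big).$$
Finally, use $8T'\le T^2$ and divide by $A_{T'}\ge T'^2/2$. ∎

### A.3 Proofs of Theorems 4.1 and 4.3

If $\mu$ is a probability vector and $\xi_k$ are complex numbers with $|\xi_k|\le a\le\frac14$, then
$$\Big|\log\sum_k\mu_ke^{\xi_k}\Big|\le-\log(2-e^a)\le2a,\tag{A.1}$$
and the logarithm is analytic in $\xi$ there.

**β-NMF.** Consider one cell $(i,j)$ and omit its indices. Put $\omega=Y^\beta+XY^{\beta-1}$ and $D=d_\beta(X,Y)$. We first bound $\omega$.

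- Restricting the integral for $D$ to $t\ge2X$ gives $Y^\beta\le(2X)^\beta+2\beta D\le4(X^\beta+D)$.
- If $\beta\ge1$, then $XY^{\beta-1}\le\max(X,Y)^\beta\le4(X^\beta+D)$.
- If $\beta<1$, restricting the integral to $t\le X/2$ gives $XY^{\beta-1}\le2(X^\beta+D)$.

Hence, whenever $f(x)\le f(x^0)$,
$$\sum_{i,j}\omega_{ij}\le8M.\tag{A.2}$$
The entries of $P+Q$ sum to $\sum\omega_{ij}$ over each block, so $\sum_jd_j\le4M\le L$.

The loss of the cell is $\phi(\log Y)$, where $\phi'(l)=e^{\beta l}-Xe^{(\beta-1)l}$. In particular $\phi'\le\omega$ and $\phi''\le2\omega$ at $l=\log Y$.

Let $\mu_k=W_{ik}H_{kj}/Y$. For a direction $h$, let $\xi_k=(h^W_{ik}+h^H_{kj})/8$. The first two derivatives of $\log Y$ along $h$ are the mean and the variance of $\xi$ under $\mu$. So the second derivative of the loss is at most $2\omega\sum_k\mu_k\xi_k^2$. Summing over cells gives
$$\nabla^2F\preceq\operatorname{Diag}(P+Q)/16 .$$
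On $\mathcal B(u,1)$, each product $W_{ik}H_{kj}$ changes by a factor between $e^{-1/4}$ and $e^{1/4}$. Hence $\omega$ and $\mu_k$ each grow by a factor of at most $e^{1/2}$, and $P+Q$ grows by a factor of at most $e<4$. This proves (C1).

Now take $\theta\in\mathcal B(u,1)$, $\|h\|_\infty\le1$, and a complex $t$ with $|t|\le1$. By (A.1), moving from $\theta$ to $\theta+th$ changes $\log Y$ by at most $\frac12$ in modulus. The loss of the cell therefore changes by at most $\frac e2\omega(\theta)\le\frac12e^{3/2}\omega(u)$. Cauchy's estimate and (A.2) bound the fourth derivative by $24\cdot\frac12e^{3/2}\cdot8M\le432M$. This proves (C2).

Since $R=8\|\nabla F\|_1$, Theorem 3.1 with accuracy $\epsilon/3456$ gives Theorem 4.1. ∎

**EM.** By Jensen's inequality, $f(\pi')\le f(\pi)-\sum_jN_j(\pi)\log(\pi_j'/\pi_j)$, with equality at $\pi'=\pi$. Comparing derivatives in $\theta$ gives
$$\partial_jF=\frac{N_B\pi_j-N_j}{12\nu},\qquad\nabla^2F\preceq\frac{\operatorname{Diag}(N_B\pi_j)}{(12\nu)^2}.$$
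On $\mathcal B(u,1)$, every monomial of degree at most $\nu$ changes by a factor between $e^{-1/6}$ and $e^{1/6}$. So $N_B\pi_j$ grows by a factor of at most $e^{1/2}<2$. This proves (C1), and clearly $\sum_jd_j\le1$.

For $\|h\|_\infty\le1$ and complex $|t|\le1$, (A.1) shows that each $\log\pi_j$ changes by at most $1/(4\nu)$. A second use of (A.1) shows that each $\log p_i$ changes by at most $\frac12$. Cauchy's estimate gives (C2) with $L=12$.

Since $R_{\rm EM}=12\nu\|\nabla F\|_1$, Theorem 3.1 with accuracy $\epsilon/144$ gives Theorem 4.3. ∎

### A.4 Proof of Theorem 5.1

Let $K\ge1$ and $\kappa=c_0/K$, where $c_0$ is a small absolute constant. All implied constants are independent of $K$ and $\beta$.

**Step 1: a system that doubles an angle.** Consider the equations
$$
\begin{gathered}
b_0=\kappa,\qquad a_l^2+b_l^2=1\quad(0\le l\le K),\\
p_l=a_{l-1}^2-b_{l-1}^2,\qquad q_l=2a_{l-1}b_{l-1},\qquad p_lb_l=q_la_l\quad(1\le l\le K).
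\end{gathered}
$$
Write this square system as $\Gamma(y)=0$, and put $z_l=a_l+\mathrm ib_l$. It has a solution $y^*$ with $z_l=\exp(\mathrm i2^l\arcsin\kappa)$. Let $y^0$ be the point with $a_l=p_l=1$ and $b_l=q_l=0$. It violates only the first equation, by $\kappa$.

**Step 2: positive form.** For scalars $s,s'$, we have
$$18+2ss'=(3+s)(3+s')+(3-s)(3-s'),\qquad 3+s=(3+s)\cdot1 .$$
Use these identities, replacing $s$ by $-s$ for negative monomials, to write each component of $2\Gamma$ as a sum of $O(1)$ products minus a constant. Call the results the *main equations*.

Take the numbers $3+y_j$ as unknowns. Replace each factor $3\pm y_j$ in a main equation by a new unknown. Link it to $3+y_j$ through one or two *copy equations* of the form $\xi+\xi'=6$, each of which introduces one new unknown. Write the two terms of a copy equation as products with the factor 1.

A *symbol* is an unknown or one occurrence of the factor 1. Order the factors so that each symbol is always a left factor or always a right factor. No symbol occurs twice in an equation, and no two products have the same pair of symbols. Each symbol occurs $O(1)$ times.

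**Step 3: the matrix.** Create a row and a column for each equation $E$, a column for each left symbol, and a row for each right symbol. Give each left unknown $\xi$ an extra column $\xi^\circ$, and each right unknown an extra row. Define the following rank-one blocks.

- A product $\xi\xi'$ in equation $E$ has the block $\begin{pmatrix}\xi\xi'&\xi\\ \xi'&1\end{pmatrix}$ on rows $(E,\xi')$ and columns $(E,\xi)$.
- A left unknown $\xi$ has a block on the rows of the equations that contain it, and on columns $(\xi,\xi^\circ)$. Each row of this block is $(6-\xi,\ 1)$.
- A right unknown has the transposed construction.

Let $X$ be the sum of these $r$ blocks at the solution $y^*$. Then $X_{EE}$ is the constant of equation $E$, and every other nonzero entry is 1 or 6. We have $m,n,r=O(K)$, and the nonzero entries of $X$ lie in $[1,C]$.

**Step 4: coordinates.** Until Step 7, consider factorizations whose $r$ rank-one terms are positive on these blocks and zero elsewhere. Let $Z$ list the entries of all the blocks, and let $U=WH-X$. Read off each unknown from its own block, as 6 minus the ratio of its two columns (or rows). This defines $y$ as a function of $Z$.

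The unknowns, together with the entries of $U$ outside the cells $(E,E)$, determine $Z$. They determine first the blocks of the unknowns, then three entries of each product block, and then its fourth entry because it has rank one. For a copy equation, $U_{EE}$ is affine in the newly introduced unknown, with slope $1+O(\|U\|_\infty)$. So $U_{EE}$ can replace that unknown as a coordinate.

We obtain coordinates $(y,u)$, where $u$ lists the entries of $U$ on the support of $X$, except the cells $(E,E)$ of main equations. Let
$$\Omega=\{\|y\|_\infty\le2,\ \|u\|_\infty\le c\}.$$
On $\Omega$, each entry of $Z$ lies in $[\frac12,C]$. It is a smooth rational function of $O(1)$ coordinates, taken from a finite list that does not depend on $K$. For a main equation,
$$U_{EE}=2\tilde\Gamma_E(y,u),\qquad\tilde\Gamma_E(y,0)=\Gamma_E(y).\tag{A.3}$$
Here $\tilde\Gamma_E$ involves the same entries of $y$ as $\Gamma_E$, and $O(1)$ entries of $u$. Its first and second derivatives are bounded.

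**Step 5: the iterates move slowly.** Start at $(y^0,0)$, so that $f(x^0)\le C\kappa^2$ and $M=O(K)$. For EM, take $\beta=1$ and identify $Z$ with $\|X\|_1\pi_k\pi_{i|k}\pi_{j|k}$. This requires scaling the initial point to total mass $\|X\|_1$, which preserves $y$ and does not increase $f$.

Both methods preserve the supports and do not increase $f$. Hence $\|U\|_\infty\le C\kappa$ throughout. At a point of $\Omega$, a block update of MU or a step of EM satisfies
$$\|Z^+/Z-1\|_\infty^2\le C\big(f(x)-f(x^+)\big)\le C\kappa^2.\tag{A.4}$$
For MU this follows from (2.1), because $P_j\ge c$ on the supports. For EM it follows from (2.2), whose middle term, multiplied by $\|X\|_1$, equals $\sum d_1(Z^+,Z)$. By (A.4),
$$\|y^+-y\|_\infty^2\le C\big(f(x)-f(x^+)\big).\tag{A.5}$$

We claim that all iterates lie in $\Omega$ and have $\|y\|_\infty\le\frac32$. If this holds at one iterate, the next lies in $\Omega$ by (A.5), since $c_0$ is small. There (A.3) gives $\|\Gamma(y)\|_\infty\le C\|U\|_\infty\le C\kappa$. Hence $|z_l|=1+O(\kappa)$ and $\|y\|_\infty\le1+O(\kappa)$, which proves the claim.

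Let $\varphi_l$ be the argument of $z_l$, starting at 0 and continued along the iterates with increments $O(\|y^+-y\|_\infty)$. The equations give
$$\sin(\varphi_l-2\varphi_{l-1})=O(\|U\|_\infty),\qquad\sin\varphi_0=\kappa+O(\|U\|_\infty).$$
The arguments of these sines start at 0 and change by $O(\kappa)$ per step, so they stay near 0. Therefore $\varphi_l-2\varphi_{l-1}=O(\|U\|_\infty)$ and $\varphi_0=\arcsin\kappa+O(\|U\|_\infty)$. Summing a geometric series gives
$$2^{-K}\varphi_K=\arcsin\kappa+O(\|U\|_\infty).$$
On the other hand, (A.5) and the Cauchy–Schwarz inequality give $|\varphi_K|\le C\kappa\sqrt t$ after $t$ steps. Consequently,
$$\|U\|_\infty\ge c\kappa\qquad\text{for all }t\le c\,4^K.\tag{A.6}$$

**Step 6: the residual is not small.** At an iterate, we construct a direction $(\dot y,\dot u)$ along which $\dot U=U$. Take $\dot u=u$. It remains to solve a system $D_y\tilde\Gamma\,\dot y=O(\|U\|_\infty)$, which is block lower bidiagonal in the level $l$.

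At level 0, the diagonal block has a bounded inverse because $a_0=1+O(\kappa)$. At level $l\ge1$, the variables involved are within $O(\kappa)$ of a configuration with
$$u=0,\qquad|z_{l-1}|=1,\qquad z_l=p_l+\mathrm iq_l=z_{l-1}^2 .$$
At such a configuration, the diagonal block in $(p_l,q_l,a_l,b_l)$ has determinant $\pm2$. The homogeneous equations there send $\dot z_{l-1}$ to $\dot z_l$ by the derivative of $z\mapsto z^2/|z|^2$, which has norm 2. By perturbation, the system at the iterate is solvable, and
$$|\dot z_l|\le(2+C\kappa)|\dot z_{l-1}|+C\|U\|_\infty .$$
Since $\kappa\le1/K$, we get $\|\dot y\|_\infty\le C2^K\|U\|_\infty$. The same bound holds for $\dot Z/Z$. Each block has rank one, so this motion is induced by some $\dot x=x\circ h$ with $\|h\|_\infty\le C2^K\|U\|_\infty$. Therefore
$$R(x)\,\|h\|_\infty\ \ge\ \dot f=\sum_{X_{ij}>0}Y_{ij}^{\beta-2}U_{ij}^2\ \ge\ c\|U\|_\infty^2 .$$
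With (A.6), this gives $R/M\ge c\,2^{-K}K^{-2}$ for all $t\le c\,4^K$. For the aspect model, the triangle inequality gives $R\le2\|X\|_1R_{\rm EM}$, so $R_{\rm EM}$ has a lower bound of the same order.

Choose the largest $K$ for which both lower bounds exceed $6\epsilon$. Then $K=O(\log(1/\epsilon))$ and $4^K\ge c\,\epsilon^{-2}/\log^4(1/\epsilon)$.

**Step 7: a positive initial point.** Replace the zero entries of the initial point by $\sigma>0$, renormalize in the case of EM, and let $\sigma\to0$.

Each MU ratio $Q_j/P_j$ is a weighted average of entries of $X/Y$. It is therefore at most 2 near the iterates above, so the new entries stay $O(\sigma)$ over the finite horizon. The updates and residuals of the other entries are continuous there. The EM map and its residual are continuous there as well. The bounds of the theorem thus hold for small $\sigma>0$. ∎

### A.5 Proof of Theorem 5.3

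Let $\Psi$ be smooth and nondecreasing, with $\Psi=0$ on $(-\infty,0]$ and $\Psi=1$ on $[1,\infty)$. Define
$$V(b,a)=\int_a^0\Psi(-t)\,dt-\Psi(b)\big(\tfrac\pi2+\arctan a\big).$$
Its derivatives of orders 1 to 4 are bounded. Also $V\ge-\pi$ and $\partial_bV\le0$ everywhere, and $\partial_aV\le-\frac15$ when $b\ge1$ and $a\le2$.

For integers $K,T\ge1$, take variables $w_{i,j}$ with $1\le i\le K$ and $0\le j\le T$, in lexicographic order. Put $a_i=w_{i,0}$, $b_i=w_{i,T}$ and $b_0=1$. Let
$$G=T^{-4}\sum_{i=1}^KV(b_{i-1},a_i)+\frac{T^{-3}}2\sum_{i=1}^K\sum_{j<T}(w_{i,j+1}-w_{i,j})^2 .$$
Regard $G$ as a function of the $n=K(T+1)$ rescaled coordinates $a_i/T$, $b_i/T$, and $T^{-3/2}w_{i,j}$ for $0<j<T$. In these coordinates, its second and fourth derivatives are bounded by $C$ in the Euclidean norm, and $G(0)-\inf G\le\pi KT^{-4}$. It also has the chain property: if all coordinates from position $p$ on vanish, so do all partial derivatives after position $p$.

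Suppose that $\|\nabla G\|_2\le T^{-3}/10$. The directions $\dot w_{i,j}=1$ and $\dot w_{i,j}=j/T$, supported on one block $i$, have norm at most $\sqrt3/T$. Let $g_i\le0$ be $\partial_bV(b_i,a_{i+1})$, with $g_K=0$. Differentiating along the two directions gives
$$|\partial_aV(b_{i-1},a_i)+g_i|<\tfrac15,\qquad|b_i-a_i+g_i|<\tfrac15 .$$
So $b_{i-1}\ge1$ implies $a_i>2$, and then $b_i\ge1$. By induction $b_K\ge1$. Hence $\|\nabla G\|_2>T^{-3}/10$ whenever the last coordinate is zero.

To pass to the $\ell_1$ norm, index $\theta$ by the $N=2^{2n}$ sign vectors $\sigma\in\{\pm1\}^{2n}$. Put $A\theta=N^{-1}\sum_\sigma\theta_\sigma\sigma$, so that $\|A\theta\|_2^2\le\|\theta\|_2^2/N\le\|\theta\|_\infty^2$. For $O\in\mathbb R^{2n\times n}$ with orthonormal columns, define
$$F(\theta)=G(O^\top A\theta)/C,\qquad C\ge1 .$$
Then $F$ is 1-regular with $d_j=1/N$. Khintchine's inequality gives
$$\|\nabla F\|_1=C^{-1}\,\mathbb E_\sigma|\langle\sigma,O\nabla G\rangle|\ \ge\ \|\nabla G\|_2/(\sqrt3\,C).$$

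After the method makes its $p$-th query, choose column $p$ of $O$ orthogonal to the earlier columns and to the images under $A$ of the first $p$ queries. The later columns will also be orthogonal to these images. By the chain property, the answer then depends only on the first $p$ columns, so the construction is consistent. Each of the first $n$ queries has last coordinate zero, and hence has $\|\nabla F\|_1>cT^{-3}$.

Taking $T=\lfloor(c/\epsilon)^{1/3}\rfloor$ and $K=\lfloor\Delta T^4/\pi\rfloor$ gives $n=\Omega(\Delta\epsilon^{-5/3})$. ∎

## References

1. J. M. Aguirre and D. M. Ostrovskii, *Entropy-smooth convex optimization cannot be accelerated*, arXiv:2607.27476, 2026.
2. Z. Allen-Zhu, *How to make the gradients small stochastically*, NeurIPS, 2018.
3. Z. Allen-Zhu, Y. Li, R. Oliveira and A. Wigderson, *Much faster algorithms for matrix scaling*, FOCS, 2017.
4. A. M. S. Ang and N. Gillis, *Accelerating nonnegative matrix factorization algorithms using extrapolation*, Neural Comput., 2019.
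5. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *"Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions*, ICML, 2017.
6. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I, II*, Math. Program., 2020 and 2021.
7. M. B. Cohen, A. Mądry, D. Tsipras and A. Vladu, *Matrix scaling and balancing via box constrained Newton's method and interior point methods*, FOCS, 2017.
8. A. P. Dempster, N. M. Laird and D. B. Rubin, *Maximum likelihood from incomplete data via the EM algorithm*, J. R. Stat. Soc. B, 1977.
9. R.-A. Dragomir, A. B. Taylor, A. d'Aspremont and J. Bolte, *Optimal complexity and certification of Bregman first-order methods*, Math. Program., 2022.
10. C. Févotte and J. Idier, *Algorithms for nonnegative matrix factorization with the β-divergence*, Neural Comput., 2011.
11. L. T. K. Hien, V. Leplat and N. Gillis, *Block majorization minimization with extrapolation and application to β-NMF*, arXiv:2401.06646, 2024.
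12. F. Jarre, *On Nesterov's smooth Chebyshev–Rosenbrock function*, Optim. Methods Softw., 2013.
13. F. Kunstner, R. Kumar and M. Schmidt, *Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent*, AISTATS, 2021.
14. G. Lan, Y. Ouyang and Z. Zhang, *Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization*, arXiv:2310.12139, 2023.
15. D. D. Lee and H. S. Seung, *Algorithms for non-negative matrix factorization*, NIPS, 2000.
16. H. Li, Y. Tian, J. Zhang and A. Jadbabaie, *Complexity lower bounds for nonconvex-strongly-concave min-max optimization*, NeurIPS, 2021.
17. H. Lyu and Y. Li, *Block majorization-minimization with diminishing radius for constrained nonsmooth nonconvex optimization*, arXiv:2012.03503.
18. Y. Shitov, *A universality theorem for nonnegative matrix factorizations*, arXiv:1606.09068, 2016.
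19. P. Tseng, *On accelerated proximal gradient methods for convex-concave optimization*, technical report, 2008.
20. R. Varadhan and C. Roland, *Simple and globally convergent methods for accelerating the convergence of any EM algorithm*, Scand. J. Stat., 2008.
21. D. Zhou, *Sharp first-order lower bounds for higher-order smooth nonconvex optimization*, preprint, 2026 (cited from memory; not used in any proof).
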